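\documentclass[iop,letterpaper,onecolumn]{emulateapj}
\usepackage{amsmath,amssymb}
\shorttitle{Domain of Validity of the $H$-Test Calibration}

\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Determining the Domain of Validity of the Weighted $H$-Test Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pulsar detection rests on a very small chance probability, which for the $H$-test is usually taken from the asymptotic null distribution of Kerr (2011). We determine how far into the tail that distribution holds for a finite sample. Let $m\le\infty$ be the maximum harmonic and let $N=\sum w_j^2/\max w_j^2$, where the $w_j$ are the photon weights. We prove that the relative error of the asymptotic tail probability at level $h$ is $O(\Delta)$ for small $\Delta=\max\{(1+h)^2,(1+h)^3/m\}/N$, uniformly in $h$, $m$, and the weights. For $m\ge2$ and regular (e.g., equal) weights, the calibration is accurate up to level $h$ if and only if $h=o(\min\{N^{1/2},(mN)^{1/3}\})$. At this boundary it overstates the significance, and we compute the limiting factor. Finally, we find the sharp logarithmic asymptotics of the far tail. With no harmonic cutoff and the standard penalty, the exponential tail gives way to a power law of index $(1+o(1))\sqrt N$.
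\end{abstract}

\section{Introduction}

Searches for pulsation in sparse photon lists have long relied on the power in the first few harmonics of the folded light curve \citep{buccheri}. The $H$-test of \citet{dj89} lets the data choose the number of harmonics, and it was first calibrated by simulation \citep{dj89,dj10}. Following \citet{bkr}, \citet[][hereafter K11]{kerr} incorporated photon weights, and he derived the asymptotic null distribution for every maximum harmonic $m$.

The result of K11 is a limit as the number of photons $n$ grows with $m$ and the level $h$ held fixed. It does not control the \emph{ratio} of the true to the nominal chance probability when both are small, yet this ratio decides whether a quoted significance can be believed. \citet{bruel} calibrated small samples by Monte Carlo methods for $m=20$ and supplied an empirical parameterization.

The closest rigorous results we know concern the length of a sum of independent random vectors, i.e., the power in one prescribed set of harmonics. In fixed dimension the $\chi^2$ tail has vanishing relative error for $h=o(n^{1/3})$ \citep{vonbahr}, and \citet{fls} obtained the error $O((1+h)^3/n)$ for identically distributed summands in dimension at least five. Their constants depend on the dimension. \citet{fk} let the dimension grow, with an error that grows with it. For related tests with data-driven order, \citet{il} obtained tail estimates on the logarithmic scale.

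Here we give a relative error bound for the weighted $H$-test that is uniform over all $m$, including $m=\infty$, and we show that its range cannot be extended. The bound \emph{improves} as harmonics are added, the range growing from $n^{1/3}$ to $n^{1/2}$. We also describe how the calibration fails outside this range.

Section \ref{sec:tests} recalls the statistics, and Section \ref{sec:count} defines the appropriate sample size for weighted photons. We state the results in Section \ref{sec:perf} and consider their implications in Section \ref{sec:disc}. The proofs occupy the Appendix.

\section{Harmonic Tests for Pulsation}
\label{sec:tests}

\subsection{The Weighted $Z^2_k$ Test}

Photon $j$ has phase $\theta_j$, in radians, and weight $w_j>0$. We condition on the weights and take as the null hypothesis that the phases are then independent and uniform. With $a_j=w_j/(\sum_i w_i^2)^{1/2}$,
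\begin{equation}
Z^2_k=2\sum_{l=1}^k\Big|\sum_{j=1}^n a_je^{il\theta_j}\Big|^2 .
\end{equation}

\subsection{The Weighted $H$-Test}

Fix a penalty $c>2$; the standard value is $c=4$. For $m\in\{1,2,\dots,\infty\}$ and $h\ge0$, let
\begin{equation}
H_m=\sup_{1\le k\le m}\big[Z_k^2-c(k-1)\big],\qquad P_m(h)=\Pr(H_m>h).
\end{equation}
Let $S_m(h)$ be the same probability when the increments of $Z^2_k$ are replaced by independent $\chi^2_2$ variables. This is the survival function evaluated by K11. Let $\mu$ be the root exceeding $c/2$ of
\begin{equation}
\log\mu=\frac c2\Big(1-\frac1\mu\Big).
\end{equation}
The classical law of the maximum of a random walk with exponential right tail \citep{feller} gives $S_\infty(h)=e^{-\lambda h}$ with $2\lambda=1-1/\mu$. For $c=4$, $\mu\approx4.9216$ and $\lambda\approx0.3984$.

\section{Counting Weighted Photons}
\label{sec:count}

Our results involve the weights through
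\begin{equation}
N=\frac{\sum_jw_j^2}{\max_jw_j^2},\qquad \kappa_r=\sum_ja_j^r .
\end{equation}
We always have $\kappa_3\le N^{-1/2}$ and $\kappa_4\le N^{-1}$. For equal weights these are equalities and $N=n$. The larger count $1/\kappa_4$, suggested by the central limit theorem, cannot replace $N$ in the tail (Appendix \ref{app:example}).

In limiting statements the weights, $m$, and $h$ may all vary along a sequence. We call the weights \emph{regular} if, for every $\epsilon>0$,
\begin{equation}
\liminf\ N^{-1}\,\#\{j:\ w_j\ge(1-\epsilon)\max_iw_i\}>0 .
\end{equation}
Equal weights are regular, and so, almost surely, are independent draws from a fixed bounded distribution. Regular weights have $\kappa_3\asymp N^{-1/2}$. We assume regularity only where we say so.

\section{Performance of the Asymptotic Calibration}
\label{sec:perf}

A false alarm at level $h$ typically involves a number of harmonics of order $\ell$, and the accuracy of the calibration is governed by $\Delta$, where
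\begin{equation}
\ell=\min(m,1+h),\qquad \Delta=\frac{(1+h)^3}{\ell N}.
\end{equation}

\subsection{Relative Error of the Chance Probability}

\begin{thm}\label{t1}
There are $\Delta_0>0$ and $C<\infty$, depending only on $c$, such that for all weights, all $1\le m\le\infty$, and all $h\ge0$ with $\Delta\le\Delta_0$,
\begin{equation}
\left|\frac{P_m(h)}{S_m(h)}-1\right|\le C\Delta .
\end{equation}
\end{thm}

Fixing $m$ and $h$ and letting $N\to\infty$ recovers the calibration of K11.

\subsection{Excess False Positives at the Boundary}

\begin{thm}\label{t2}
For a suitable choice of $\Delta_0$, the following hold as $h\to\infty$ with $\Delta\le\Delta_0$.

(a) If $m\to\infty$ or $m=\infty$, and $m_*=\min\{m,h/(2\mu-c)\}$, then
\begin{equation}
\frac{P_m(h)}{S_m(h)}=e^{\Gamma}+o(1),\qquad
\Gamma=\kappa_3^2\,\frac{[h+(c-2)m_*]^3}{32\,m_*}.
\end{equation}

(b) If $m$ is fixed, then
\begin{equation}
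\frac{P_m(h)}{S_m(h)}=\E\cosh\left(\frac{\kappa_3h^{3/2}}{6}\int_0^{2\pi}f^3\,\frac{d\theta}{2\pi}\right)+o(1),
\end{equation}
where $f$ is uniformly distributed on the sphere of real trigonometric polynomials of degree at most $m$ with mean zero and mean square one.
\end{thm}

For example, take $n$ equal weights, $c=4$, $m=\infty$, and $h=t\sqrt n$ with $t>0$ fixed and small. The true chance probability then exceeds the nominal one by a factor tending to $\exp(At^2)$, where $A=(\mu-1)^3/[4(2\mu-4)^2]\approx0.4416$.

The two theorems together identify the domain of validity.

\begin{cor}\label{c1}
Let $N\to\infty$ with regular weights and $2\le m\le\infty$. Then
\begin{equation}
\sup_{0\le h\le h_0}\left|\frac{P_m(h)}{S_m(h)}-1\right|\to0
\quad\Longleftrightarrow\quad
h_0=o\big(\min\{N^{1/2},(mN)^{1/3}\}\big).
\end{equation}
\end{cor}

\subsection{The Far Tail}

A significance in $\sigma$ units depends, to leading order, only on the logarithm of the chance probability. On that scale the dividing line is $h\ell\asymp N$.

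\begin{thm}\label{t3}
Let $h\to\infty$ and $N\to\infty$.

(a) If $h\ell/N\to0$, then $\log P_m(h)\sim\log S_m(h)$.

(b) If $h\ell/N\to\infty$, $h/(mN)\to0$, and the weights are regular, then
\begin{equation}\label{eq:far}
-\log P_m(h)\sim\frac12\sqrt{N\Big(\frac c2-1+\frac h{2m}\Big)}\ \log\frac{h\ell}{N}.
\end{equation}
Without regularity, the left side is still at least $1-o(1)$ times the right.
\end{thm}

The right side of Eq.~\ref{eq:far} is $o(h)$, while $-\log S_m(h)\ge\lambda h$. The condition $h=o(mN)$ keeps us away from the end of the support, which for equal weights lies at $h\approx2mN$. For $c=4$ and $m=\infty$ the theorem reads
\begin{equation}
P_\infty(h)=\big(h/\sqrt N\big)^{-(1+o(1))\sqrt N},\qquad h\gg\sqrt N .
\end{equation}

\section{Discussion}
\label{sec:disc}

Two mechanisms produce the failures above. At the boundary of Corollary \ref{c1}, the cause is the coupling of harmonics $p$, $q$, and $p+q$. There are of order $\ell^2$ such triples, and in a false alarm each harmonic carries power of order $h/\ell$. This accounts for the form $\ell^2(h/\ell)^3/N$ of $\Delta$. In the far tail, the cause is a chance cluster of heavily weighted photons that mimics a narrow pulse. An overfull cell has a similar effect on Pearson's statistic \citep[cf.][]{kallenberg}.

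K11 concluded from the limiting distribution that a large $m$ costs nothing. For $h\ll\sqrt N$ our results support this advice, since raising $m$ enlarges the domain of validity. For $\sqrt N\ll h\ll N$ the conclusion is reversed: a fixed cutoff retains the nominal exponent, whereas without a cutoff the nominal value of $-\log P$ is too large by an unbounded factor.

We have not computed numerical values of $C$ and $\Delta_0$, so for a particular small sample the theorems do not replace simulation. For $\Delta>\Delta_0$ our results are on the logarithmic scale, and they do not give the leading constant throughout the crossover $h\ell\asymp N$.

\section{Conclusion}

For regular weights and at least two harmonics, the asymptotic calibration of the weighted $H$-test has vanishing relative error precisely on ranges $h=o(\min\{N^{1/2},(mN)^{1/3}\})$. The error bound itself holds for arbitrary weights. Where the calibration first fails, it understates the rate of false positives, and for large $m$ it eventually loses even the correct exponent.

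\appendix

\section{Notation and Standard Inequalities}

Put $\delta=N^{-1/2}=\max a_j$, $u=1+h$, $x=h/2$, and $b=c/2>1$, and write $P,S$ for $P_m(h),S_m(h)$. The positive constants $C$ and $\gamma$ may change from line to line. Unless we indicate otherwise, they depend only on $c$. The symbol $\int$ without a differential denotes the average over the circle.

Let $\V_k$ be the $2k$-dimensional space of real trigonometric polynomials of degree at most $k$ and mean zero, with inner product $\ip fg=\int fg$ and norm $\|f\|$. The unit vectors
\[
v(\theta)=\sqrt{2/k}\,\sum_{l=1}^k\cos l(\cdot-\theta)
\]
satisfy $f(\theta)=\sqrt{2k}\ip f{v(\theta)}$. Hence $\|f\|_\infty\le\sqrt{2k}\|f\|$ and $\|f\|_4\le(2k)^{1/4}\|f\|$. The vectors $v(\theta_j)$ are centered, with $\E\ip f{v(\theta_j)}^2=\|f\|^2/(2k)$. Set
\[
\Sigma_j=\sum_{i\le j}a_iv(\theta_i),\qquad X=\sqrt{2k}\,\Sigma_n .
\]
Then $\ip fX=\sum_ja_jf(\theta_j)$, and for $l\le k$ the projection of $X$ on $\V_l$ has squared norm $Z_l^2$.

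We use the following known results.

\emph{Freedman's inequality} \citep{freedman}. Suppose a martingale starts at zero, has increments bounded by $B$, and has conditional variances summing to at most $V$. With $s=Bt/V$, it reaches $t>0$ with probability at most
\begin{equation}\label{eq:freed}
\exp\Big\{-\frac V{B^2}\big[(1+s)\log(1+s)-s\big]\Big\}\le\min\big\{(1+s)^{-t/(2B)},\ (e/s)^{t/B}\big\}.
\end{equation}

\emph{Kolmogorov's exponential bounds} \citep[][Theorem 5.2.2]{stout}. A sum of independent centered variables bounded by $B$, with total variance one, exceeds $t$ with probability $\exp[-(1+o(1))t^2/2]$ as $t\to\infty$ and $Bt\to0$.

\emph{Pisier's inequality} \citep{pisier86}. Write $[F]_q=(\E|F|^q)^{1/q}$. For a locally Lipschitz function of a standard Gaussian vector and $q\ge2$,
\begin{equation}\label{eq:pisier}
[F-\E F]_q\le C\sqrt q\,\big[\|\nabla F\|\big]_q .
\end{equation}

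\emph{The Bernstein and Remez inequalities.} A trigonometric polynomial $\psi$ of degree at most $k$ has $\|\psi'\|\le k\|\psi\|$ and $\|\psi'\|_\infty\le k\|\psi\|_\infty$. If $|\psi|\le t$ on a fraction $\omega$ of the circle, then $\|\psi\|_\infty\le t\,\mathcal T_{2k}(1/\sin(\pi\omega/2))$, where $\mathcal T_{2k}$ is the Chebyshev polynomial \citep[][Theorem 1.1]{ty}. In particular,
\begin{equation}\label{eq:remez}
\|\psi\|_\infty\le t(C/\omega)^{2k},\qquad\text{and}\qquad
\|\psi\|_\infty\le te^{Ck(1-\omega)}\quad\text{if }\omega\ge\tfrac12 .
\end{equation}

\section{A Tail Bound for $Z^2_k$}

\begin{lem}\label{l:crude}
For each $\sigma_0>0$ there is $\gamma=\gamma(\sigma_0)$ such that for all weights, all $k$, and all $\sigma\ge\sigma_0$,
\begin{equation}\label{eq:crude}
\Pr\big(Z_k^2>2k(1+\sigma^2)\big)\le(1+\sigma\delta k)^{-\gamma\sigma/\delta}.
\end{equation}
Moreover, with constants depending only on $c$,
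\begin{align}
\Pr(Z_k^2>r^2)&\le e^{-\gamma r^2}&&\text{if }4k\le r^2\le N/k,\label{eq:ball}\\
\Pr\big(Z_j^2>c(j-1)\text{ for some }j>K\big)&\le Ce^{-\gamma K}&&\text{for integers }1\le K\le\sqrt N.\label{eq:high}
\end{align}
\end{lem}

\pf Let $R^2=1+\sigma^2$. Stop the martingale $\|\Sigma_j\|^2-\sum_{i\le j}a_i^2$ when $\|\Sigma_j\|$ first exceeds $R$. Its increments $2a_j\ip{\Sigma_{j-1}}{v(\theta_j)}$ are bounded by $2\delta R$, and their conditional variances sum to at most $2R^2/k$. On the event in Eq.~\ref{eq:crude} it reaches $\sigma^2$. By Eq.~\ref{eq:freed} this has probability at most $(1+\delta k\sigma^2/R)^{-\sigma^2/(4\delta R)}$. Since $\sigma/R$ is bounded below, Eq.~\ref{eq:crude} follows. Taking $\sigma^2=r^2/(4k)$, for which $\sigma\ge1$ and $\sigma\delta k\le1$, gives Eq.~\ref{eq:ball}.

For Eq.~\ref{eq:high} we may assume that $K$ is large. Let $k_i=\lfloor b^{i/2}K\rfloor$. If $Z_j^2>c(j-1)$ for some $j\in(k_{i-1},k_i]$, then
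\[
Z^2_{k_i}>2bk_{i-1}\ge2k_i\sqrt b\,(1-1/K)\ge2k_i(1+\sigma_0^2)
\]
for a constant $\sigma_0>0$. As $\delta K\le1$, concavity gives $\log(1+\delta Ks)\ge\delta K\log(1+s)$. The probability is therefore at most $\sum_{i\ge1}(1+\sigma_0k_i/K)^{-\gamma K}$, which is exponentially small in $K$.
\epf

\section{The Joint Density of the Fourier Coefficients}

We use Fourier inversion after an exponential tilt, as in the saddlepoint method \citep{daniels}. \citet{katsevich} has shown that this method has relative error of order $d^2/n$ in dimension $d$, under hypotheses that include decay of the tilted characteristic function. Our summands lie on a curve in $\V_k$, and the main task is to prove such decay uniformly in $k$.

\subsection{The Characteristic Function of One Photon}

\begin{lem}\label{l:osc}
Let $f,g\in\V_k$ with $\|g\|_\infty\le1$, and let $\phi=\int e^{g+if}/\int e^g$. For an absolute constant $\gamma$,
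\begin{equation}\label{eq:osc}
|\phi|\le\big(1+\|f'\|^2/k\big)^{-\gamma/k},\qquad
|\phi|\le\exp\big[-\gamma\min(\|f\|^2,1/k)\big].
\end{equation}
\end{lem}

\pf Assume $f\ne0$. Write $\phi=|\phi|e^{i\alpha}$ and put
\[
D=\int[1-\cos(f-\alpha)],\qquad\psi=f'/k,\qquad M=\|\psi\|_\infty .
\]
Then $1-|\phi|\ge e^{-2}D$ and $\int\sin^2(f-\alpha)\le2D$. For smooth $\rho$, integration by parts gives
\begin{equation}\label{eq:parts}
\int\psi\rho(\psi)\cos(f-\alpha)=-\int\frac{\psi'}k\,\rho'(\psi)\sin(f-\alpha).
\end{equation}
The choice $\rho(s)=s$ yields $\|\psi\|^2\le M^2D+\|\psi\|\sqrt{2D}$, so
\begin{equation}\label{eq:psi}
\|\psi\|^2\le2(1+M^2)D .
\end{equation}
Next take $\rho(s)=s^3/(t^4+s^4)$ and let $\chi=\psi\rho(\psi)\in[0,1]$. Here $|\rho|\le1/t$ and $|\rho'(\psi)|\le3t^{-2}\sqrt\chi$. With $t=\sqrt M$, Eq.~\ref{eq:parts} gives $\int\chi\le D+3(2D\int\chi)^{1/2}$, whence $\int\chi\le20D$. Thus $|\psi|>\sqrt M$ on a fraction at most $40D$ of the circle, and by Eq.~\ref{eq:remez},
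\begin{equation}\label{eq:M}
M\le e^{CkD}\qquad\text{if }D\le1/80 .
\end{equation}
For such $D$, Eqs.~\ref{eq:psi} and \ref{eq:M} give $1+k\|\psi\|^2\le e^{CkD}$. Since $|\phi|\le e^{-\gamma D}$, the first bound follows in this case.

If $D>1/80$, then $|\phi|\le1-\gamma$. When $M\ge1$, use the same $\rho$ with $t=M^{2/3}$. Integrating by parts and using $\|g'\|_\infty\le k$,
\[
\Big|\int\chi e^{g+if}\Big|\le e\,(1/t+3M/t^2)\le CM^{-1/3}.
\]
We have $1-\chi\le M^{-1/3}$ except where $|\psi|\le M^{3/4}$, and by Eq.~\ref{eq:remez} that set occupies a fraction at most $CM^{-1/(8k)}$. Hence $|\phi|\le C\max(1,M)^{-1/(8k)}$ for every $M$. Because $(1+k)^{1/k}\le2$, this implies $|\phi|\le C(1+k\|\psi\|^2)^{-1/(16k)}$. A weighted geometric mean with $|\phi|\le1-\gamma$ removes the factor $C$ and completes the first bound.

The second bound is immediate if $D>\gamma_1/k$, where $\gamma_1$ is a small absolute constant. Otherwise $M\le2$ by Eq.~\ref{eq:M}, so $|f'|\le2k$. A point with $\cos(f-\alpha)\le0$ would then force $D\ge1/(8\pi k)$, which is excluded. After shifting $\alpha$ by a multiple of $2\pi$, we thus have $|f-\alpha|<\pi/2$ everywhere. It follows that $D\ge\gamma\int(f-\alpha)^2\ge\gamma\|f\|^2$.
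\epf

\subsection{Reduction to a Gaussian Average}

For $\zeta\in\V_k+i\V_k$, define
\[
\mathcal M(\zeta)=\prod_j\int e^{a_j\zeta},\qquad W(\zeta)=\mathcal M(\zeta)\exp\Big(-\frac12\int\zeta^2\Big).
\]
Let $Y$ and $\Xi$ be independent standard Gaussian vectors in $\V_k$.

\begin{lem}\label{l:inv}
There are absolute constants $C,\gamma$ such that, if $k\le r^2\le\gamma N/k$, every Borel set $A\subset\{\|y\|\le r\}$ satisfies
\[
\big|\Pr(X\in A)-\E[W(Y+i\Xi);\,Y\in A,\ \|\Xi\|\le r]\big|\le C^ke^{-\gamma r^2}.
\]
\end{lem}

\pf Let $\|y\|\le r$, so that $\delta\|y\|_\infty\le1$, and put $\Phi(\xi)=\mathcal M(y+i\xi)/\mathcal M(y)$. A concave function $F$ with $F(0)=0$ satisfies $\sum_jF(a_j^2t)\ge NF(t/N)$. Applying Lemma \ref{l:osc} to each factor of $\Phi$ therefore gives
\[
|\Phi(\xi)|\le\Big(1+\frac kN\|\xi'/k\|^2\Big)^{-\gamma N/k},\qquad
|\Phi(\xi)|\le e^{-\gamma\min(\|\xi\|^2,N/k)} .
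\]
The map $\xi\mapsto\xi'/k$ has determinant $(k!/k^k)^2\ge e^{-2k}$. Let $s=\gamma N/(2k)$; the hypothesis allows us to assume $s\ge2k$. The first bound gives
\[
\int_{\V_k}|\Phi|^{1/2}d\xi\le e^{2k}\int_{\mathbb R^{2k}}\Big(1+\frac kN|z|^2\Big)^{-s}dz
=\frac{e^{2k}(\pi N/k)^k}{(s-1)\cdots(s-k)}\le C^k .
\]
Bounding the other factor $|\Phi|^{1/2}$ by the second estimate, we obtain $\int_{\|\xi\|>r}|\Phi|\,d\xi\le C^ke^{-\gamma r^2}$.

In particular $\Phi$ is integrable, and the case $y=0$ shows that $X$ has a continuous density. Inverting the law tilted by $y$, we find that this density at $y$ equals
\[
(2\pi)^{-2k}\int_{\V_k}\mathcal M(y+i\xi)e^{-\|y\|^2-i\ip\xi y}d\xi
=(2\pi)^{-2k}\int_{\V_k}W(y+i\xi)e^{-(\|y\|^2+\|\xi\|^2)/2}d\xi .
\]
Since $e^t\le1+t+3t^2/4$ for $|t|\le1$, we have $\mathcal M(y)\le e^{3\|y\|^2/4}$. The region $\|\xi\|>r$ thus contributes at most $C^ke^{-\gamma r^2-\|y\|^2/4}$. Integrate over $y\in A$.
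\epf

\section{The Limiting Model Given a False Alarm}

Let $\eta_1,\eta_2,\dots$ be independent exponential variables of mean one. Put
\[
T_j=\sum_{l\le j}\eta_l,\qquad x_j=x+b(j-1),\qquad A_j=\{T_j>x_j\},\qquad\pi_j=\Pr(A_j),
\]
and let $\tau$ be the first $j$ for which $A_j$ occurs. Then $S=\Pr(\tau\le m)\ge e^{-x}$, where $\tau\le\infty$ is read as $\tau<\infty$. Chernoff's bound gives $\pi_j\le Ce^{-\gamma j}$.

Given $\tau<\infty$, the overshoot $T_\tau-x_\tau$ is a unit exponential independent of $\tau$. The conditional mean number of events $A_j$ that occur is therefore $\sum_{i\ge0}\Pr(T_{i+1}>bi)<\infty$, and
\begin{equation}\label{eq:union}
\sum_{j\le m}\pi_j\le CS .
\end{equation}
The Poisson formula for the gamma tail gives $\Pr(T_{j+1}>x_j+b)\ge e^{-b}\Pr(T_{j+1}>x_j)$. The densities of $T_{j+1}$ and $T_j$ at $t$ have ratio $t/j$. Hence
\begin{equation}\label{eq:double}
\pi_{j+1}\ge e^{-b}(x/j)\,\pi_j .
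\end{equation}

The next lemma bounds the effect of conditioning on a false alarm by that of rescaling every harmonic.

\begin{lem}\label{l:dom}
There is $\nu\ge1$ with $\nu\asymp u/\ell$ such that every nonnegative, coordinatewise nondecreasing function $F$ of finitely many $\eta_l$ satisfies
\[
\E[F(\eta);\,\tau\le m]\le CS\,\E F(\nu\eta).
\]
\end{lem}

\pf Let $J=\min(m,1+\lfloor e^{-b}x/2\rfloor)\asymp\ell$ and $\nu=4(x/J+b)$. The proportions $(\eta_l/T_j)_{l\le j}$, the sum $T_j$, and the later $\eta_l$ are independent. When each is conditioned to exceed $x_j$, the variable $\nu T_j$ stochastically dominates $T_j$, because their likelihood ratio is increasing. Thus
\[
\E[F(\eta)\mid A_j]\le\E[F(\nu\eta)\mid\nu T_j>x_j]\le\frac{\E F(\nu\eta)}{\Pr(T_j>x_j/\nu)} .
\]
It remains to bound $\sum_{j\le m}\pi_j/\Pr(T_j>x_j/\nu)$ by $CS$.

For $j\ge J/2$ we have $x_j/\nu\le j/2$. The denominators are then bounded below, and Eq.~\ref{eq:union} applies. For $j<J/2$ we have $x_j/\nu\le J/4$, so the denominator is at least $e^{-J/4}$, while Eq.~\ref{eq:double} gives $\pi_j\le2^{j-J}\pi_J\le2^{-J/2}S$. These terms sum to at most $J(2^{-1/2}e^{1/4})^JS\le CS$.
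\epf

\section{The Ratio $P_m(h)/S_m(h)$}

\subsection{Truncation}

Let
\[
L=u+\log(1/\Delta),\qquad k=\min(m,\lceil B_1L\rceil),\qquad r^2=B_2L,\qquad\beta=\delta L^{3/2}k^{-1/2}.
\]
We choose $B_1\ge1$ large, then $B_2$ large, and finally $\Delta_0$ small. Since $\ell\le k\le CL$,
\begin{equation}\label{eq:beta}
\beta^2\le\Delta[1+\log(1/\Delta)]^3,\qquad\delta L\le C\beta,\qquad\nu\le CL/k .
\end{equation}
For the last bound, note that $k=\ell=m$ if $m\le u$, and $\nu\le C$ otherwise. Thus $\beta$ and $kr^2/N$ are as small as we please.

Write $Y=\sum_{l\le k}(y_le^{il\theta}+\bar y_le^{-il\theta})$, define $\xi_l$ likewise from $\Xi$, and identify $\eta_l=|y_l|^2$. Set $\zeta=Y+i\Xi$ and $\Omega=\{\|Y\|\le r,\ \|\Xi\|\le r\}$. Let $\E_*$ and $\Pr_*$ denote conditioning on $\tau\le k$.

Eq.~\ref{eq:high} removes any harmonics above $k$, and Eq.~\ref{eq:ball} removes the event $\|X\|>r$. Lemma \ref{l:inv} then gives
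\[
P=\E[W(\zeta);\,\Omega,\ \tau\le k]+O(e^{-3L}).
\]
Chernoff's bound gives $S=\Pr(\tau\le k)+O(e^{-3L})$ and $\Pr(\Omega^c)=O(e^{-3L})$. Since $e^{-3L}\le\Delta^3e^{-2u}S$, we have $\Pr(\tau\le k)\ge S/2$ and, with $\varepsilon=\Delta^3e^{-2u}$,
\begin{equation}\label{eq:ratio}
P/S=(1+O(\varepsilon))\,\E_*[W(\zeta);\Omega]+O(\varepsilon),\qquad{\Pr}_*(\Omega^c)=O(\varepsilon).
\end{equation}

On $\Omega$ the quantity $\delta\|\zeta\|_\infty\le C\delta L$ is small. We may therefore expand the logarithm of each factor of $\mathcal M$, bounding the remainder by H\"older's inequality:
\begin{equation}\label{eq:logW}
\log W=\kappa_3Q_3+\kappa_4Q_4+O\Big(\delta^3\!\int|\zeta|^5\Big),\qquad
Q_3=\frac16\int\zeta^3,\quad Q_4=\frac1{24}\Big[\int\zeta^4-3\Big(\int\zeta^2\Big)^2\Big].
\end{equation}
In particular $|\log W|\le C\Psi$ on $\Omega$, where $\Psi=\delta|Q_3|+\delta^2\int|\zeta|^4$.

\subsection{Conditional Moments}

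The Fourier coefficients of $\zeta$ are $\zeta_l=y_l+i\xi_l$ and $\zeta_{-l}=\bar y_l+i\bar\xi_l$. Suppose $F(Y,\Xi)\ge0$ is subharmonic in each $y_l$ separately. Its average over the arguments of the $y_l$ is then nondecreasing in each $\eta_l$, so Lemma \ref{l:dom} gives
\begin{equation}\label{eq:sub}
\E_*F(Y,\Xi)\le C\,\E F(\sqrt\nu\,Y,\Xi).
\end{equation}
For $q\ge1$ this applies to the convex functions $|\zeta_l|^q$, $\|\zeta\|_4^q$, and $\|\zeta\|_5^q$. It also applies to $|Q_3|^q$. Indeed, three nonzero integers with sum zero never include both $l$ and $-l$, so $Q_3$ is harmonic in each $y_l$.

Let $\tilde\zeta=\sqrt\nu\,Y+i\Xi$. The norm $\|\tilde\zeta\|_4$ has mean at most $C\sqrt{\nu k}$ and Lipschitz constant at most $C\sqrt\nu\,k^{1/4}$. By Eq.~\ref{eq:pisier},
\[
\big[\|\tilde\zeta\|_4^2\big]_q\le C\nu(k+q\sqrt k)\le C\nu k\sqrt q\qquad(2\le q\le4k).
\]
The variable $\int\tilde\zeta^3$ has mean zero and gradient of norm at most $C\sqrt\nu\,\|\tilde\zeta\|_4^2$. A second use of Eq.~\ref{eq:pisier} gives $[\int\tilde\zeta^3]_q\le C\nu^{3/2}kq$. Denoting moment norms under $\E_*$ by a star, we obtain from Eqs.~\ref{eq:beta} and \ref{eq:sub}
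\begin{equation}\label{eq:mom}
[\delta Q_31_\Omega]^*_q\le C\beta q,\qquad\big[\delta^2\|\zeta\|_4^41_\Omega\big]_q^*\le C\beta^2q
\end{equation}
for $2\le q\le2k$. These bounds persist for $q>2k$, since on $\Omega$ we have $\delta|Q_3|\le C\delta\sqrt k\,r^3\le C\beta k$ and $\delta^2\|\zeta\|_4^4\le C\delta^2kr^4\le C\beta^2k$. Summing the exponential series yields
\begin{equation}\label{eq:expmom}
\E_*[e^{\gamma\Psi/\beta};\Omega]\le C .
\end{equation}

For each fixed $q$, the same argument gives Eq.~\ref{eq:mom} without $1_\Omega$, with constants depending on $q$. Eq.~\ref{eq:sub} also gives
\begin{equation}\label{eq:fixed}
[\zeta_l]_q^*\le C_q\sqrt\nu,\qquad\Big[\delta^3\!\int|\zeta|^5\Big]^*_q\le C_q\delta^3L^{5/2}\le C_q\beta^3L^{-1/2}.
\end{equation}

\subsection{Proof of Theorem \ref{t1}}

Expand $W=e^{\log W}$ to second order. Eqs.~\ref{eq:logW} and \ref{eq:mom}--\ref{eq:fixed} bound the remainder, and the Cauchy--Schwarz inequality with Eq.~\ref{eq:ratio} lets us drop $\Omega$ from the polynomial terms. Thus
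\begin{equation}\label{eq:second}
P/S=1+\E_*\big[\kappa_3Q_3+\kappa_4Q_4+\tfrac12\kappa_3^2Q_3^2\big]+O(\beta^3+\Delta^{3/2}).
\end{equation}
The error is $O(\Delta)$ by Eq.~\ref{eq:beta}.

Given $\eta$, the pairs $(\zeta_l,\zeta_{-l})$ are independent, and each has the same law as $(e^{i\alpha}\zeta_l,e^{-i\alpha}\zeta_{-l})$. A monomial therefore has conditional mean zero unless its indices can be matched in opposite pairs. Direct calculation gives
\[
s_l\equiv\E[\zeta_l\zeta_{-l}\mid\eta]=\eta_l-1,\qquad
t_l\equiv\E[\zeta_l^2\zeta_{-l}^2\mid\eta]=\eta_l^2-4\eta_l+2 .
\]
Furthermore,
\begin{equation}\label{eq:Qs}
Q_3=\frac12\sum_{\substack{p,q\ge1\\p+q\le k}}(\zeta_p\zeta_q\zeta_{-p-q}+\zeta_{-p}\zeta_{-q}\zeta_{p+q}),\qquad
Q_4=-\frac14\sum_{l=1}^k\zeta_l^2\zeta_{-l}^2+\frac1{24}{\sum}'\zeta_{l_1}\zeta_{l_2}\zeta_{l_3}\zeta_{l_4},
\end{equation}
where $\sum'$ runs over quadruples with sum zero and no two entries opposite. It follows that $\E[Q_3\mid\eta]=0$, $\E[Q_3^2\mid\eta]=2U_k$, and $\E[Q_4\mid\eta]=-V_k$, where
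\[
U_j=\sum_{p<q,\ p+q\le j}s_ps_qs_{p+q}+\frac14\sum_{2p\le j}t_ps_{2p},\qquad V_j=\frac14\sum_{l\le j}t_l .
\]

Both $U_j$ and $V_j$ are martingales in $j$ under the unconditioned law. Hence $\E_*U_k=\E_*U_\tau$ and $\E_*V_k=\E_*V_\tau$. By Lemma \ref{l:dom},
\[
[U_j-U_{j-1}]_2^*\le Cj\nu^3,\qquad[V_j-V_{j-1}]_2^*\le C\nu^2 .
\]
Also $\Pr_*(\tau\ge j)\le\min(1,Ce^{x-\gamma j})$. By the Cauchy--Schwarz inequality,
\[
|\E_*U_k|+|\E_*V_k|\le C\nu^3\sum_{j\le k}j\,{\Pr}_*(\tau\ge j)^{1/2}\le C\nu^3\ell^2\le Cu^3/\ell .
\]
Since $\kappa_3^2$ and $\kappa_4$ are at most $1/N$, Eq.~\ref{eq:second} proves the theorem.
\epf

\subsection{Proof of Theorem \ref{t2}}

If $\Delta\to0$, both claims follow from Theorem \ref{t1}. Passing to subsequences, we may thus assume that $\Delta$ is bounded below. Then $L\asymp h$, $k\asymp\ell\asymp m_*$, and $\kappa_3^2\nu^3k^2\le C$.

Distinct monomials in the sum $\sum'$ of Eq.~\ref{eq:Qs} are orthogonal under $\E_*$, so
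\[
\E_*|\kappa_4Q_4|^2\le C\delta^4\nu^4k^3\le C/L\to0 .
\]
The remainder in Eq.~\ref{eq:logW} also tends to zero, by Eq.~\ref{eq:fixed}. Eq.~\ref{eq:expmom} provides uniform integrability, and we conclude that
\begin{equation}\label{eq:cubic}
P/S=\E_*[e^{\kappa_3Q_3};\Omega]+o(1).
\end{equation}

Beyond $x_j$, the density of $T_j$ has logarithmic derivative between $-1$ and $-(1-1/b)$. Consequently $T_j-x_j$ is bounded in probability given $A_j$, uniformly in $j$ and $x$, and
\begin{equation}\label{eq:tilde}
\pi_j\asymp\tilde\pi_j\equiv e^{-x_j}x_j^{j-1}/(j-1)! .
\end{equation}

\subsubsection{A fixed number of harmonics}

Here $k=m$ eventually, and $\delta h^{3/2}\le C$. Eq.~\ref{eq:double} gives $\pi_j=o(\pi_m)$ for $j<m$, so $\Pr_*(A_m)\to1$. Given $A_m$, the direction $f=Y/\|Y\|$ is uniform and $\|Y\|^2/h\to1$ in probability. The terms of $\kappa_3Q_3$ that contain $\Xi$ are of order $\delta h\to0$. Hence $\kappa_3Q_3-\frac16\kappa_3h^{3/2}\int f^3\to0$ in probability. Eq.~\ref{eq:cubic}, uniform integrability, and the symmetry $f\mapsto-f$ prove (b).

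\subsubsection{Evaluation of $U_k$ for large $m$}

Now $m_*\to\infty$. Uniformly in $j$,
\[
\frac{\tilde\pi_{j+1}}{\tilde\pi_j}=e^{-b}\frac{x_j}j\Big(1+\frac b{x_j}\Big)^j=(1+O(1/x))\,\vartheta(x_j/j),\qquad\vartheta(s)=se^{b/s-b}.
\]
The function $\vartheta$ increases on $(b,\infty)$ and equals one at $\mu$. The argument $x_j/j$ decreases through $\mu$ at $j=(x-b)/(\mu-b)$. Outside any fixed relative neighborhood of this point, $\tilde\pi_j$ therefore grows geometrically below it and decays geometrically above it. Since $\pi_j\le S$ for $j\le m$, Eq.~\ref{eq:tilde} gives
\begin{equation}\label{eq:conc}
\sum_{j\le m,\ |j/m_*-1|>\epsilon}\pi_j=o(S)\qquad\text{for each }\epsilon>0 .
\end{equation}

Take any $j\le k$ with $j\sim m_*$, and condition on $A_j$. We may write $\eta_l=\rho\eta_l'$ for $l\le j$ and $\eta_l=\eta'_l$ for $l>j$, where the $\eta_l'$ are independent unit exponentials and $\rho=T_j/\sum_{l\le j}\eta_l'$. In probability, $\rho\sim x/m_*+b\asymp\nu$.

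Now $U_k$ is a cubic polynomial in $\rho$. Each coefficient is a sum of $O(k^2)$ functions of $\eta'$ with bounded variance, each independent of all but $O(k)$ of the others. The coefficients thus equal their means up to $O(k^{3/2})$ in probability. Replacing them by their means gives $\frac14j^2(\rho-1)^3+O(k\nu^3)$. Since $\Gamma=\frac14\kappa_3^2m_*^2(x/m_*+b-1)^3$, we obtain $\kappa_3^2U_k-\Gamma\to0$ in probability given $A_j$.

Finally, $\Pr_*(\cdot)\le(2/S)\sum_{j\le k}\pi_j\Pr(\cdot\mid A_j)$. By Eqs.~\ref{eq:union} and \ref{eq:conc}, the convergence holds under $\Pr_*$ as well. Every moment of $\kappa_3^2U_k$ is bounded by Lemma \ref{l:dom}, so
\begin{equation}\label{eq:Ulimit}
\E_*(\kappa_3^2U_k)^q=\Gamma^q+o(1)\qquad(q=1,2,\dots).
\end{equation}

\subsubsection{Evaluation of the moments of $Q_3$}

Odd moments vanish by symmetry. For even moments we use the usual diagram count. Expand $Q_3^{2q}$ as a sum over $2q$ triples of nonzero indices, each triple summing to zero. Every term has mean $O(\nu^{3q})$ under $\E_*$, and its conditional mean given $\eta$ vanishes unless the $6q$ indices can be matched in opposite pairs.

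A matching defines a loopless graph with $2q$ vertices and $3q$ edges. If the graph has $d$ components, its vertices impose $2q-d$ independent linear constraints on the edge indices. There are thus at most $(2k)^{q+d}$ compatible assignments. We have $d\le q$, with equality only when the triples themselves form $q$ opposite pairs. In that case, requiring two edges to carry the same absolute index imposes one more constraint.

Up to $O(k^{2q-1})$ terms, we may therefore keep only those in which the triples are paired and the $3q$ absolute indices are distinct. For such a term the pairing is unique, and the conditional mean factors over the pairs. There are $(2q-1)!!$ pairings, so
\[
\E_*Q_3^{2q}=(2q-1)!!\ \E_*(2U_k)^q+O(\nu^{3q}k^{2q-1}),
\]
with constants depending on $q$. By Eq.~\ref{eq:Ulimit}, $\E_*(\kappa_3Q_3)^{2q}/(2q)!=\Gamma^q/q!+o(1)$.

Expand the exponential in Eq.~\ref{eq:cubic}. By Eq.~\ref{eq:mom} its $q$th term is at most $(C\beta)^q\le2^{-q}$ in modulus, and by Eq.~\ref{eq:ratio} we may drop $\Omega$ from each fixed term. Summing proves (a).
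\epf

\subsection{Proof of Corollary \ref{c1}}

The function $\Delta(h)=\max(u^2,u^3/m)/N$ is continuous and increasing, and the condition on $h_0$ says that $\Delta(h_0)\to0$. Theorem \ref{t1} gives sufficiency.

If the condition fails, then along a subsequence we can choose $h\le h_0$ with $\Delta(h)$ equal to a fixed number in $(0,\Delta_0]$. Necessarily $h\to\infty$. Along a further subsequence, either $m\to\infty$ or $m$ is constant. In the first case $\Gamma\asymp\Delta$, since $\kappa_3\asymp\delta$. In the second, $\kappa_3h^{3/2}\asymp1$, and $\int f^3$ is not identically zero on $\V_m$, as $f=\cos\theta+\cos2\theta$ shows. In both cases Theorem \ref{t2} gives $\liminf P/S>1$.
\epf

\section{The Logarithm of the Chance Probability}

\subsection{Proof of Theorem \ref{t3}(a)}

We argue along subsequences. If $m/h$ is bounded below, then $\Delta\to0$ and Theorem \ref{t1} applies. If $m=o(h)$, we use $Z_1^2\le H_m\le Z_m^2$ and take $k=m$. For a unit vector $f\in\V_m$, the sum $\ip fX$ has variance one and terms bounded by $\delta\sqrt{2m}=o(h^{-1/2})$.

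Kolmogorov's bound with $f=\sqrt2\cos\theta$ gives $P\ge e^{-(1+o(1))h/2}$. Conversely, the unit sphere has an $\epsilon$-net of size at most $(3/\epsilon)^{2m}=e^{o(h)}$, and $Z_m^2>h$ forces $\ip fX>(1-\epsilon)\sqrt h$ for some $f$ in the net. Thus $\log P\sim-h/2$. The same argument with $Y$ in place of $X$ gives $\log S\sim-h/2$.
\epf

\subsection{A Sharp Form of the Tail Bound}

To find the constant in Eq.~\ref{eq:crude}, we split the folded light curve into a bounded part and its peaks.

\begin{lem}\label{l:sharp}
Let $\sigma\ge\sigma_0>0$ and $0<\epsilon<1/3$. If $N$ and $\sigma\delta k$ exceed a constant depending only on $\sigma_0$ and $\epsilon$, then
\[
\Pr\big(Z_k^2>2k(1+\sigma^2)\big)\le(\sigma\delta k)^{-(1-3\epsilon)\sigma/\delta}.
\]
\end{lem}

\pf Constants here depend on $\sigma_0$ and $\epsilon$. Put $R^2=1+\sigma^2$, stop $\Sigma_j$ when its norm first exceeds $R$, and call the terminal value $\Sigma$. On the event in question, $R<\|\Sigma\|\le R+\delta\le C\sigma$.

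Let $\Pi$ be the nearest-point projection onto the convex set
\[
\mathcal C=\{g\in\V_k:\ |\ip g{v(\theta)}|\le\epsilon\sigma/2\ \text{ for all }\theta\}.
\]
The function $G(z)=\|z\|^2-\|z-\Pi z\|^2$ has the 2-Lipschitz gradient $2\Pi z$. Therefore
\[
G(\Sigma_j)\le G(\Sigma_{j-1})+2a_j\ip{\Pi\Sigma_{j-1}}{v(\theta_j)}+a_j^2 .
\]
The middle terms are martingale increments bounded by $\epsilon\sigma\delta$. Up to the stopping time their conditional variances sum to at most $2R^2/k$. By Eq.~\ref{eq:freed},
\[
\Pr\big(G(\Sigma)>1+\epsilon\sigma^2\big)\le\big(C/(\sigma\delta k)\big)^{\sigma/\delta}.
\]

Suppose instead that $G(\Sigma)\le1+\epsilon\sigma^2$ and $\|\Sigma\|>R$. Then $d=\|\Sigma-\Pi\Sigma\|\ge(1-\epsilon)\sigma$. The unit vector $f=(\Sigma-\Pi\Sigma)/d$ satisfies
\[
0\le\max_{g\in\mathcal C}\ip fg=\ip f{\Pi\Sigma}\le C\sigma,\qquad\ip f\Sigma\ge d .
\]
By the bipolar theorem, $f$ belongs to $C_1\,\mathrm{conv}\{\pm v(\theta)\}$ for a constant $C_1$.

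We cover this set by Maurey's sampling argument \citep{pisier81}. Each of its points is the mean of a random vector of the form $\pm C_1v(\theta)$, and so lies within $C_1/\sqrt s$ of an average of $s$ such vectors. Since $\|dv/d\theta\|\le k$, the angles may be rounded to a grid of $Ck$ points. The unit vectors in the set therefore have a deterministic net of at most $(2k)^C$ unit vectors, of mesh $\epsilon\sigma/(R+\delta)$.

Some member $f_0$ of this net has $\ip{f_0}\Sigma\ge(1-2\epsilon)\sigma$. By Eq.~\ref{eq:freed} with $B=\delta$ and $V=1/(2k)$, this has probability at most
\[
(2k)^C\big(C/(\sigma\delta k)\big)^{(1-2\epsilon)\sigma/\delta}.
\]
Finally, $\log2k\le\log(\sigma\delta k)+\log(2/(\sigma_0\delta))$. This is negligible compared with $(\sigma/\delta)\log(\sigma\delta k)$ as $\delta\to0$.
\epf

\subsection{Proof of Theorem \ref{t3}(b)}

Put $\sigma_*^2=b-1+x/m\asymp h/\ell$ and $\Lambda=\delta\sqrt{h\ell}\asymp\sigma_*\delta\ell$. The hypotheses give $\Lambda\to\infty$ and $\sigma_*\delta\to0$, and hence $\ell\to\infty$. We must show that $-\log P\sim(\sigma_*/\delta)\log\Lambda$. Fix a small $\epsilon>0$, on which constants may now depend.

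\subsubsection{Upper bound on $P$}

Choose $k_0\asymp\ell$ with $k_0\le m$ and $x/k_0\ge1+\sigma_*^2$. Define $k_i=\min(m,\lceil(1+\epsilon)k_{i-1}\rceil)$, stopping if $m$ is reached, and let $\sigma^2=\sigma_*^2-2b\epsilon$.

Suppose $Z_j^2>h+c(j-1)$. If $j\le k_0$, then $Z^2_{k_0}>2k_0(1+\sigma^2)$. If $k_{i-1}<j\le k_i$, then, once $k_0$ is large,
\[
\frac{Z_{k_i}^2}{2k_i}>\frac xm+b\,\frac{k_{i-1}}{k_i}\ge1+\sigma^2 .
\]
Lemma \ref{l:sharp} and a geometric sum give $P\le C(\sigma\delta k_0)^{-(1-3\epsilon)\sigma/\delta}$. Since $\sigma\delta k_0\asymp\Lambda$ and $\epsilon$ is arbitrary, this is the required bound. It holds for all weights.

\subsubsection{Lower bound on $P$}

Take $k=\min(m,\lceil h/\epsilon\rceil)$, so that $\|\Sigma_n\|^2>1+\sigma_*^2+\epsilon$ implies $H_m>h$. By regularity, the number $n_1$ of photons with $a_j\ge(1-\epsilon)\delta$ is of order $N$. Put
\[
\sigma=(1-\epsilon)^{-3}(\sigma_*^2+\epsilon)^{1/2},\qquad p=\frac{\sigma}{\delta n_1},\qquad\omega=\frac{\epsilon}{\pi k}.
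\]
Then $p\to0$ and $p/\omega\asymp\Lambda$. Define a law $\mathbb Q$ under which each of these $n_1$ phases, independently with probability $p$, is redrawn uniformly from $[-\epsilon/k,\epsilon/k]$. Its relative entropy with respect to the null law satisfies
\[
\mathcal D\le n_1(p+\omega)\log(1+p/\omega)\sim(\sigma/\delta)\log\Lambda .
\]

On the interval we have $\ip{v(\theta)}{v(0)}\ge1-\epsilon$. The mean $\bar\Sigma$ of $\Sigma_n$ under $\mathbb Q$ therefore has norm at least $(1-\epsilon)^2\sigma$. The covariance $\mathcal K$ of $\Sigma_n$ has trace in $[1-p^2,1]$ and operator norm at most $p+1/(2k)\to0$. Expanding the square, we find that $\|\Sigma_n-\bar\Sigma\|^2$ has variance at most $16\delta^2+2\,\mathrm{tr}\,\mathcal K^2\to0$. The component of $\Sigma_n-\bar\Sigma$ along $\bar\Sigma$ also tends to zero.

Thus $\|\Sigma_n\|^2=1+(1+o(1))\|\bar\Sigma\|^2$ in $\mathbb Q$-probability, and $\mathbb Q(H_m>h)\to1$. The standard entropy inequality
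\[
-\log P\le\frac{\mathcal D+\log2}{\mathbb Q(H_m>h)}
\]
completes the proof on letting $\epsilon\to0$.
\epf

\subsection{The Role of the Largest Weight}
\label{app:example}

Let $n_1=\lceil A\sqrt N\rceil$ photons have $a_j=\delta$, with $A$ a large constant. Let the others be so numerous and light that $\kappa_4\le2n_1\delta^4$. Take $m=\infty$, $h=N^{3/5}$, and $k=\lceil h\rceil$.

With probability $(\pi k)^{-n_1}$, all the heavy photons lie within $1/k$ of phase zero, and they then contribute a vector of norm at least $A/2$ to $\Sigma_n$. Independently, the other photons contribute a vector of norm at most $2$ with probability at least $3/4$. On these events $Z_k^2\ge2k(A/2-2)^2>h+ck$. Hence $P\ge\exp(-C\sqrt N\log N)$ and $P/S\to\infty$, although $\kappa_4h^2\to0$. Theorem \ref{t1} is therefore false with $1/\kappa_4$ in place of $N$.

\end{document}
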